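\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\us}{u^\star}
\newcommand{\Remp}{\widehat{\mathcal{R}}}
\newcommand{\FK}{\mathrm{FK}}
\newcommand{\eb}{\varepsilon_{\mathrm{bias}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Feynman--Kac-Supervised PINNs as Regression:\\
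An Elementary Proof of the Non-Asymptotic Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics-informed neural networks (PINNs) can be supervised with Monte Carlo
values of the Feynman--Kac (FK) functional. Tepakbong, Hu, Liu and Zhou recently
gave a non-asymptotic $L^2(\Omega)$ error bound for such FK-PINNs, with $\tanh$
activation and finitely many gradient steps. Their argument goes through
pseudo-dimension bounds for derivatives of networks, elliptic stability, and the
weak error theory of killed diffusions. We give a short proof that uses none of
these. We treat the supervised term as a least-squares regression, so that the
physics terms need only be estimated at one fixed network. The proof recovers the
stated rate without logarithmic factors, with linear dependence on the label
bias, and with no condition on the collocation points. Squaring the width doubles
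the exponent. We also give a direct proof of the companion preconditioning
theorem, with a constant that is positive for every positive supervision weight.
\end{abstract}

\section{Introduction}

A PINN approximates the solution $\us$ of a partial differential equation (PDE)
by minimizing sampled interior and boundary residuals \citep{raissi}. To make
this optimization easier, \citet{source} add a third term, which fits noisy
values of $\us$ obtained by simulating a diffusion. They establish a bound on the
condition number of the resulting loss (their Theorems~5.4 and~B.9), and an
end-to-end bound on the error of the trained network (their Theorem~6.2 and
Corollary~6.3). For $\us\in W^{s,\infty}(\Omega)$, $N$ labels of bias at most
$\eb$, depth three, width $m\asymp N^{d/(4d+8(s-2))}$ and $T$ gradient steps, the
latter reads, up to logarithmic factors,
\begin{equation}\label{eq:source}
 \|u_{\theta_T}-\us\|_{L^2(\Omega)}
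 \le C\bigl(N^{-\beta}+e^{-cT}+\eb+\eb^{1/2}\bigr),
 \qquad \beta=\frac{s-2}{2d+4(s-2)}.
\end{equation}
This estimate is our main subject.

\subsection{A Regression Perspective on FK Supervision}

The original proof compares each empirical loss with its expectation, uniformly
over the network class, and converts small residuals into a small error by an
elliptic estimate. The interior residual contains second derivatives. This is
what leads to Pfaffian networks that compute derivatives, to the theorem of
\citet{km}, and to Rademacher averages and entropy integrals.

However, the supervised term already measures the $L^2$ error. At the trained
network we discard the two physics terms, since they are nonnegative. At a
comparison network close to $\us$ in $C^2$, they are small at every point. Thus
neither term requires any probability. What remains is a regression problem.
Gradient descent travels a bounded distance under the assumptions of the theorem,
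so a union bound over a grid of parameters handles it.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{An elementary proof of the error bound.}
We prove \eqref{eq:source} in a stronger form (Theorem~\ref{thm:main} and
Corollary~\ref{cor:rate}). The entire statistical argument is
Lemma~\ref{lem:stat}.

\item \textbf{Direct proofs of its inputs.}
We construct the comparison network explicitly (Lemma~\ref{lem:approx}), and we
derive the bias and tails of the labels from the Euler chain alone
(Proposition~\ref{prop:labels}). Beyond elementary analysis and probability, we
quote only the Sobolev extension theorem and the Gaussian Poincar\'e inequality.

\item \textbf{Preconditioning for every positive weight.}
A short eigenvector computation gives the condition number bound with no
threshold on the supervision weight (Theorem~\ref{thm:cond}).
\end{enumerate}

\section{Background and Problem Setup}

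\subsection{PDE Setting and Standard Tools}

Let $\Omega\subset[0,1]^d$ be a Lipschitz domain. We consider
\[
 \cL\us=f\ \text{ in }\Omega,\qquad \us=g\ \text{ on }\partial\Omega,\qquad
 \cL=-\cA+V,\qquad
 \cA=b\cdot\nabla+\tfrac12\operatorname{Tr}(\sigma\sigma^\top D^2).
\]

\begin{assumption}[PDE and regularity]\label{ass:pde}
The functions $b,\sigma,V,f$ are continuous on $\overline\Omega$, $V\ge0$, and
$\sigma\sigma^\top$ is uniformly positive definite. The function $g$, which the
simulation also evaluates off the boundary, is bounded and Lipschitz on $\R^d$.
The solution $\us$ belongs to $W^{s,\infty}(\Omega)$ for an integer $s\ge3$.
\end{assumption}

This covers the elliptic setting of \citet[Appendices~C and~D]{source}. We set
$\gamma=(s-2)/d$, so that $\beta=\gamma/(2+4\gamma)$. The two results we quote
are as follows.
\begin{itemize}
\item On a bounded Lipschitz domain, every function in $W^{s,\infty}(\Omega)$
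extends to one in $W^{s,\infty}(\R^d)$ \citep[Chapter~VI, Theorem~5]{stein}. After
a cutoff, we regard $\us$ as a compactly supported element of
$W^{s,\infty}(\R^d)$.
\item If $G$ is a standard Gaussian vector and $\varphi$ is Lipschitz, then
$\Var\varphi(G)\le\E|\nabla\varphi(G)|^2$ \citep[Theorem~3.20, extended to
Lipschitz functions by mollification]{blm}.
\end{itemize}

\subsection{Monte Carlo Labels and the FK-PINN Objective}

Fix a time step $h>0$ and a horizon $T_{\max}\in(0,\infty]$. From
$X_0=x\in\Omega$, run the Euler chain
\[
 X_{k+1}=X_k+h\,b(X_k)+\sqrt h\,\sigma(X_k)G_k,
\]
with independent standard Gaussian vectors $G_k$. Let $\tau$ be the first index
with $X_\tau\notin\Omega$, and let $\nu=\min(\tau,\lfloor T_{\max}/h\rfloor)$. The
payoff of the path is
\[
 Y=\sum_{k<\nu}h\,\Pi_kf(X_k)+\Pi_\nu g(X_\nu),
 \qquad \Pi_k=\exp\Bigl(-h\sum_{j<k}V(X_j)\Bigr).
\]
The FK data are $N$ independent pairs $(x_i,y_i)$. Here $x_i$ is uniform on
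$\Omega$, and $y_i$ is the average of $N_{\mathrm{MC}}\ge1$ independent payoffs
started at $x_i$.

A network of depth three and width $m$ is a function
\[
 u_\theta(x)=W_3\tanh\bigl(W_2\tanh(W_1x+b_1)+b_2\bigr)+b_3
\]
with $m$ neurons in each hidden layer. It has $p=m^2+(d+3)m+1$ parameters. The
hypothesis class $\cU$ consists of the networks with
$\|u_\theta\|_{C^2(\overline\Omega)}\le B$, for a fixed
$B>\|\us\|_{C^2(\overline\Omega)}$. The objective is
$\ell(\theta)=\Remp(u_\theta)$, where
\begin{align*}
 \Remp(u)={}&\frac{\lambda_{\mathrm{PDE}}}{N_{\mathrm{int}}}
   \sum_{i=1}^{N_{\mathrm{int}}}(\cL u-f)(x_i^{\mathrm{int}})^2
 +\frac{\lambda_{\partial\Omega}}{N_{\partial\Omega}}
   \sum_{i=1}^{N_{\partial\Omega}}(u-g)(x_i^{\partial\Omega})^2
 +\frac{\lambda_{\FK}}{N}\sum_{i=1}^N\bigl(u(x_i)-y_i\bigr)^2.
\end{align*}
The three weights are fixed and positive. The collocation points
$x_i^{\mathrm{int}}\in\Omega$ and $x_i^{\partial\Omega}\in\partial\Omega$ are
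arbitrary.

\subsection{Related Work}

\paragraph{Error analysis of PINNs.}
The closest work is \citet{source}, to which the setting and the two target
theorems are due. \citet{tfzz} also use dimension bounds for derivatives of
networks, in order to obtain $H^2$ estimates without labels. \citet{sun} show
that Bayesian PINNs with noisy observations attain regression rates, using a
parameter-space cover that ignores the PDE penalty. Our viewpoint is close to
theirs. Exponential moment bounds over discretized network parameters are a
classical tool in regression \citep{barron,sh}, and Lemma~\ref{lem:stat} follows
that pattern.

\paragraph{Approximation by sigmoidal networks.}
\citet{dlm} give Sobolev rates for $\tanh$ networks with two hidden layers.
\citet{langer} and \citet{yanghe} obtain the doubled exponent in the width by
using more layers. The splitting of exponents in Lemma~\ref{lem:approx} is the
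baby-step giant-step device of \citet{ps}. It is applied to networks by
\citet{kratsios}, who build the powers through repeated multiplication. We work
with powers of $e^{x_i}$, so that one layer produces all of them. Approximating
products by finite differences is standard \citep{pinkus}.

\paragraph{Stopped Euler schemes.}
The order $\sqrt h$ of the bias, and the role of the overshoot, are due to
\citet{gobet} and \citet{gm}. Telescoping the PDE solution along the scheme is
the method of \citet{tt}. We bound the overshoot by the Poincar\'e inequality.

\paragraph{Optimization.}
Linear convergence and finite path length under a Polyak--\L{}ojasiewicz (PL)
inequality go back to \citet{polyak}. See \citet{liu} for the local PL$^*$
version and its use for neural networks.

\section{Guarantees for Supervision-Based Preconditioning}

We begin with the conditioning result, which is independent of the error
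analysis. Write the loss as $L_\lambda=\frac12|F|^2$, where
$F=(F_{\mathrm{phys}},\sqrt\lambda\,F_{\mathrm{data}})$ stacks the normalized
residuals and $\lambda>0$. The Jacobian $J$ of $F$ satisfies
$J^\top J=H+\lambda M$, where $H$ and $M$ are the Gauss--Newton matrices of the
physics and data terms. Let $P$ be the orthogonal projection onto the range of
$M$, let $Q=I-P$, and let $\lambda_{\min}^+$ denote the least positive eigenvalue.

\begin{theorem}[Condition number]\label{thm:cond}
Suppose that, on a convex set $\cS$, the Jacobian is $L_J$-Lipschitz and
\begin{equation}\label{eq:compat}
 \lambda_{\min}^+(M)\ge\mu_{\mathrm{data}}>0,\qquad
 \lambda_{\min}^+(QHQ)\ge\mu_\perp>0,\qquad \|PHQ\|\le\rho.
\end{equation}
Let $\theta^\star\in\cS$ be a zero of $F$ at which $J$ has full row rank and least
singular value $s_\lambda$. Suppose that $|F|\le B_F$ and $\|J\|\le B_J$ on
$\cS_\lambda=\{\theta\in\cS:|\theta-\theta^\star|\le s_\lambda/(2L_J)\}$. Let
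$\mu_\lambda$ be the smaller root $z$ of
\begin{equation}\label{eq:root}
 (\lambda\mu_{\mathrm{data}}-z)(\mu_\perp-z)=\rho^2z/\mu_\perp.
\end{equation}
Then, on $\cS_\lambda$, we have $|\nabla L_\lambda|^2\ge2\mu_\lambda L_\lambda$,
and $\nabla L_\lambda$ is $(B_J^2+L_JB_F)$-Lipschitz. The PL condition number is
therefore at most $(B_J^2+L_JB_F)/\mu_\lambda$.
\end{theorem}

The proof is in Appendix~\ref{app:cond}. Comparing the two sides of
\eqref{eq:root} at $0$ and at $\min(\lambda\mu_{\mathrm{data}},\mu_\perp)$ shows
that $0<\mu_\lambda\le\min(\lambda\mu_{\mathrm{data}},\mu_\perp)$. Hence
$\mu_\lambda$ is at least the smaller root of
$(\lambda\mu_{\mathrm{data}}-z)(\mu_\perp-z)=\rho^2$. That root is the constant in
\citet[Theorem~B.9]{source}, and it is positive only if
$\lambda\mu_{\mathrm{data}}\mu_\perp>\rho^2$. Their statement follows by applying
Theorem~\ref{thm:cond} on the event where their hypotheses give
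\eqref{eq:compat}. Convexity serves only for the mean value inequality, which
their proof also uses.

\section{Error Analysis of FK-PINNs}

\subsection{Setting and Regime}

\begin{assumption}[PL$^*$ training regime]\label{ass:pl}
The iterates $\theta_{t+1}=\theta_t-\eta\nabla\ell(\theta_t)$ remain in a convex
set $\cS$ on which $\nabla\ell$ is $\Lambda$-Lipschitz and
\[
 0\le\ell(\theta)-\ell^\star\le\frac1{2\mu}|\nabla\ell(\theta)|^2.
\]
Here $\mu>0$ and $0<\eta\le1/\Lambda$, and $\ell^\star$ is $\inf_{\cU}\Remp$ or
any smaller number, such as the global minimum of $\ell$. The initial gap
$\ell(\theta_0)-\ell^\star$ is at most $E_0$, and the output $u_{\theta_T}$
belongs to $\cU$.
\end{assumption}

This is the regime of \citet[Appendices~D.1 and~D.3]{source}. Their assumptions
further include interpolation, and they confine $\cS$ to a ball around the
Gaussian initialization of \citet{liu} (see their Assumption~B.1 and
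Corollary~D.8). Of these further conditions, we use only that the initial weights
are not extremely large.

From now on, $C$ denotes a constant that may depend on the PDE data, $s$, $B$, the
loss weights, $\eta$, $\mu$ and $E_0$. It does not depend on the sample sizes, on
$m$ or $T$, or on the simulation parameters $h,T_{\max},N_{\mathrm{MC}}$.

\subsection{Non-Asymptotic Error Bound}

We first describe the label errors $\xi_i=y_i-\us(x_i)$.

\begin{proposition}[Bias and tails of the labels]\label{prop:labels}
Under Assumption~\ref{ass:pde}, there are constants
$h_0,\kappa,C_{\mathrm{bias}},C_T>0$ and $K\ge1$, depending only on the PDE data,
such that for $h\le h_0$,
\begin{equation}\label{eq:labels}
 \bigl|\E[\xi_i\mid x_i]\bigr|\le
 \eb:=C_{\mathrm{bias}}\sqrt h+C_Te^{-\kappa T_{\max}},
 \qquad \E\bigl[e^{|\xi_i|/K}\mid x_i\bigr]\le K.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:labels}. Our main estimate holds for all
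widths.

\begin{theorem}[Error of depth-three FK-PINNs]\label{thm:main}
Let Assumption~\ref{ass:pde} hold, and let $h\le h_0$, $A\ge2$ and
$\delta\in(0,1)$. With probability at least $1-\delta$ over the FK data, every run
of gradient descent that satisfies Assumption~\ref{ass:pl} and
$|\theta_0|_\infty\le A$ obeys
\begin{equation}\label{eq:main}
 \|u_{\theta_T}-\us\|_{L^2(\Omega)}\le C\Biggl(m^{-2\gamma}
 +\sqrt{\frac{m^2\log(mNA)+\log(3/\delta)}{N}}
 +e^{-\eta\mu T/2}+\eb\Biggr).
\end{equation}
\end{theorem}

\begin{corollary}[Rates]\label{cor:rate}
Let Assumptions~\ref{ass:pde} and~\ref{ass:pl} hold, with $h\le h_0$. Let the
entries of $\theta_0$ have second moments bounded by a constant, as they do for
Gaussian initialization, and let $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $m\asymp N^{d/(4d+8(s-2))}$, then with probability at least
$1-\delta$,
\[
 \|u_{\theta_T}-\us\|_{L^2(\Omega)}
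 \le C_\delta\bigl(N^{-\beta}+e^{-\eta\mu T/2}+\eb\bigr).
\]
If moreover $T\ge\frac{2\beta}{\eta\mu}\log N$, the error is at most
$C(N^{-\beta}+\eb)$ with probability at least $1-N^{-10}$.
\item[(ii)] If $m\asymp N^{d/(2d+4(s-2))}$, then with probability at least
$1-\delta$,
\[
 \|u_{\theta_T}-\us\|_{L^2(\Omega)}
 \le C\bigl(N^{-2\beta}\sqrt{\log(2N/\delta)}+e^{-\eta\mu T/2}+\eb\bigr).
\]
\end{enumerate}
Part (i) also holds for any initialization, even a data-dependent one, with
$|\theta_0|_\infty\le e^{\sqrt N}$.
\end{corollary}

Part (i) contains Theorem~6.2 and Corollary~6.3 of \citet{source}.
Appendix~\ref{app:error} proves the theorem and the corollary.

\begin{remark}[Dependence on the width]
The exponent $\beta$ is obtained in \citet[Corollary~D.25]{source} by balancing
$m^{-2\gamma}$ against $mN^{-1/4}$. The estimates preceding that corollary give
less. The network of \citet{dlm} uses width of order $n^d$ for $C^2$ accuracy
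$n^{-(s-2)}$, which yields $m^{-\gamma}$, and the pseudo-dimension bound yields
$m^{3/2}N^{-1/4}$. Lemmas~\ref{lem:approx} and~\ref{lem:stat} supply what the
stated exponent requires. We do not reprove the pseudo-dimension bounds
themselves, which hold for weights of any size and are not needed here.
\end{remark}

\section{Conclusion}

The $L^2$ guarantee for FK-PINNs follows from least-squares regression and one
$C^2$ comparison network. The argument uses the labels only through their
independence and \eqref{eq:labels}, so it applies to other sources of supervision
as well. It draws no statistical benefit from the physics terms. Quantifying that
benefit when labels are scarce calls for a different analysis.

\appendix

\section{Preconditioning by the Data Term}\label{app:cond}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Put $a=\lambda\mu_{\mathrm{data}}$, and let $(H+\lambda M)v=zv$ with $v\ne0$ and
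$z>0$. We claim that $z\ge\mu_\lambda$, and we may assume $z<\min(a,\mu_\perp)$.
Set $x=Pv$, $y=Qv$, $c=-x^\top Hy$ and $r=y^\top Hy$. The vector $zy=QHv$ lies in
the range of $QH^{1/2}$, which is the range of $QHQ$. Thus $r\ge\mu_\perp|y|^2$.
Testing the eigenvalue equation against $x$ and against $y$ gives
\[
 (a-z)|x|^2\le c-x^\top Hx,\qquad (\mu_\perp-z)|y|^2\le r-z|y|^2=c.
\]
If $c\le0$, these force $v=0$. Hence $c>0$, and $x,y\ne0$. By Cauchy--Schwarz,
$x^\top Hx\ge c^2/r$, so $c-x^\top Hx\le cz|y|^2/r\le cz/\mu_\perp$. Multiplying
the two inequalities and using $c\le\rho|x||y|$, we obtain
$(a-z)(\mu_\perp-z)\le\rho^2z/\mu_\perp$. This proves the claim.

On $\cS_\lambda$ we have $\|J-J(\theta^\star)\|\le s_\lambda/2$, so $JJ^\top$ is
invertible. Its eigenvalues are then positive eigenvalues of $J^\top J$, whence
$|\nabla L_\lambda|^2=F^\top JJ^\top F\ge2\mu_\lambda L_\lambda$. Finally, the
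factors of $\nabla L_\lambda=J^\top F$ are bounded by $B_J$ and $B_F$, and they are
Lipschitz with constants $L_J$ and $B_J$. Their product is
$(B_J^2+L_JB_F)$-Lipschitz.
\end{proof}

\section{Bias and Tails of the Monte Carlo Labels}\label{app:labels}

\begin{proof}[Proof of Proposition~\ref{prop:labels}]
Let $h\le1$, and let $X^+=x+hb(x)+\sqrt h\,\sigma(x)G$ be one Euler step from
$x\in\Omega$. For $\varphi\in W^{3,\infty}(\R^d)$, Taylor's formula gives,
uniformly in $x$,
\begin{equation}\label{eq:step}
 \E\varphi(X^+)=\varphi(x)+h\,\cA\varphi(x)+O(h^{3/2}).
\end{equation}

\emph{Step 1: tails.}
Let $e_1$ be the first coordinate vector. By ellipticity,
$\cA e^{r\,e_1\cdot x}\ge2$ on $\Omega$ for a large $r$. Choose
$\psi\in W^{3,\infty}(\R^d)$ with $\psi\ge1$ that equals a constant minus
$e^{r\,e_1\cdot x}$ on $\Omega$, and put $\kappa=1/\sup\psi$. For $h$ below some
$h_0\le1$, \eqref{eq:step} gives
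\[
 \E\psi(X^+)\le\psi(x)-h\le e^{-\kappa h}\psi(x)\qquad(x\in\Omega).
\]
Induction on $k$ yields
\begin{equation}\label{eq:exit}
 \Pr(\tau>k)\le\E\bigl[\psi(X_k)\mathbf 1_{\tau>k}\bigr]
 \le\kappa^{-1}e^{-\kappa hk}.
\end{equation}
Thus $\E e^{\kappa h\tau/2}\le C$, and in particular $\E\tau\le C/h$. Since
$|Y-\us(x)|\le C(1+h\tau)$, we have $\E e^{|Y-\us(x)|/K}\le K$ for a large $K$. By
convexity, the same bound holds for an average of payoffs.

\emph{Step 2: overshoot.}
As a function of $G$, the distance $\dist(X^+,\Omega)$ is $C\sqrt h$-Lipschitz,
and it vanishes on the open set $\{X^+\in\Omega\}$. By the Poincar\'e inequality,
its variance is at most $Ch\,\Pr(X^+\notin\Omega)$. By Cauchy--Schwarz, its squared
mean is at most $\E|X^+-x|^2\,\Pr(X^+\notin\Omega)$. Hence
$\E\dist(X^+,\Omega)^2\le Ch\,\Pr(X^+\notin\Omega)$. Summing along the chain,
\begin{equation}\label{eq:overshoot}
 \E\dist(X_\tau,\Omega)^2
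 =\sum_{k\ge0}\E\bigl[\dist(X_{k+1},\Omega)^2\mathbf 1_{\tau>k}\bigr]
 \le Ch\sum_{k\ge0}\Pr(\tau=k+1)=Ch.
\end{equation}

\emph{Step 3: bias.}
Telescoping $\Pi_k\us(X_k)$ gives
\[
 Y-\us(x)=\sum_{k<\nu}\Pi_k
 \Bigl[hf(X_k)+e^{-hV(X_k)}\us(X_{k+1})-\us(X_k)\Bigr]
 +\Pi_\nu\,(g-\us)(X_\nu).
\]
The brackets are bounded. By \eqref{eq:step} and $\cL\us=f$, the $k$th bracket has
conditional mean $O(h^{3/2})$ given $X_0,\dots,X_k$. As $\Pi_k\le1$ and
$\E\nu\le C/h$, the sum has mean $O(\sqrt h)$.

The function $g-\us$ is bounded, Lipschitz, and zero on $\partial\Omega$. The last
term is therefore at most $C\dist(X_\tau,\Omega)+C\mathbf 1_{\nu<\tau}$ in
absolute value. By \eqref{eq:overshoot} and \eqref{eq:exit}, its mean is
$O(\sqrt h+e^{-\kappa T_{\max}})$.
\end{proof}

\section{Proof of the Error Bound}\label{app:error}

\subsection{Approximation Error}

\begin{lemma}\label{lem:approx}
There is $v\in\cU$ with $\|v-\us\|_{C^2(\overline\Omega)}\le Cm^{-2\gamma}$.
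\end{lemma}

\begin{proof}
For bounded $m$ we can take $v=0$, so let $m$ be large. Put
$q=\lfloor(m/3)^{1/d}\rfloor$ and $n=q^2$.

\emph{Step 1: an exponential sum.}
We use the classical proof of Jackson's theorem after a change of variables. Set
$U(t)=\us(\log(3\cos t_1),\dots,\log(3\cos t_d))$ if all the cosines are positive,
and $U(t)=0$ otherwise. Since $\us$ has compact support,
$U\in W^{s,\infty}(\R^d)$. It is even and $2\pi$-periodic in each variable.

Let $\chi$ be a real Schwartz function, even in each variable, whose Fourier
transform is supported in $(-1,1)^d$ and equals $1$ near $0$. Define
$U_n(t)=\int U(t-y/n)\chi(y)\,dy$. The kernel has integral one, and all its other
moments vanish. Expanding $D^\alpha U$, for $|\alpha|\le2$, to order $s-3$ around
$t$ therefore gives $\|U_n-U\|_{C^2}\le Cn^{-(s-2)}$.

Moreover, $U_n$ is a trigonometric polynomial that is even and of degree less than
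$n$ in each variable. It is thus a polynomial of the same degrees in the
$\cos t_i$. The substitution $t_i=\arccos(e^{x_i}/3)$ is smooth on $[0,1]^d$, and
it produces
\[
 \Phi(x)=\sum_{j\in\{0,\dots,n-1\}^d}c_je^{j\cdot x},\qquad
 \|\Phi-\us\|_{C^2([0,1]^d)}\le Cn^{-(s-2)}\le Cm^{-2\gamma}.
\]

\emph{Step 2: two hidden layers.}
Write the exponents in base $q$. With $I=\{0,\dots,q-1\}^d$,
\[
 \Phi=\sum_{k\in I}\alpha_k\phi_k,\qquad
 \alpha_k(x)=e^{qk\cdot x},\qquad
 \phi_k(x)=\sum_{j\in I}c_{j+qk}\,e^{j\cdot x}.
\]
Consequently $\Phi$ is the limit in $C^2([0,1]^d)$, as $\epsilon\to0$, of
\[
 \sum_{k\in I}\frac{e^{\epsilon\alpha_k}-1}{\epsilon}\cdot
              \frac{e^{\epsilon\phi_k}-1}{\epsilon}
 =\frac1{\epsilon^2}\sum_{k\in I}
 \bigl(e^{\epsilon(\alpha_k+\phi_k)}-e^{\epsilon\alpha_k}
       -e^{\epsilon\phi_k}+1\bigr).
\]
This is a network with activation $\exp$ and two hidden layers, of widths $2q^d$
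and $3q^d\le m$. For fixed $\epsilon$, replace each activation by
\[
 y\longmapsto\frac{e^y}{1+\omega e^y}
 =\frac1{2\omega}\Bigl(1+\tanh\frac{y+\log\omega}{2}\Bigr).
\]
For $\omega>0$ the result is a $\tanh$ network of the same shape. The left-hand
formula is smooth in $(y,\omega)$ up to $\omega=0$, so these networks converge in
$C^2([0,1]^d)$ to the exponential one as $\omega\to0$. Taking $\epsilon$ and then
$\omega$ small gives a network $v$ with the required error. It lies in $\cU$ for
large $m$, because $B>\|\us\|_{C^2(\overline\Omega)}$.
\end{proof}

The weights of $v$ may be very large. They play no role below.

\subsection{Optimization Error}

\begin{lemma}\label{lem:opt}
Under Assumption~\ref{ass:pl}, we have
$\ell(\theta_T)\le\ell^\star+E_0e^{-\eta\mu T}$ and $|\theta_T-\theta_0|\le R$,
where $R=\sqrt{2\eta E_0}/(1-e^{-\eta\mu/2})$.
\end{lemma}

\begin{proof}
Let $\Delta_t=\ell(\theta_t)-\ell^\star$. Smoothness and the PL inequality give
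\[
 0\le\Delta_{t+1}\le\Delta_t-\tfrac\eta2|\nabla\ell(\theta_t)|^2
 \le e^{-\eta\mu}\Delta_t.
\]
Hence $\Delta_t\le E_0e^{-\eta\mu t}$ and
$|\theta_{t+1}-\theta_t|=\eta|\nabla\ell(\theta_t)|\le\sqrt{2\eta\Delta_t}$. Now
sum over $t$.
\end{proof}

\subsection{Statistical Error}

Let $\|\cdot\|$ be the $L^2$ norm for the uniform probability measure on $\Omega$.
It dominates $\|\cdot\|_{L^2(\Omega)}$, since $|\Omega|\le1$. The excess
supervised loss is
\[
 \mathcal D(u)=\frac1N\sum_{i=1}^N
 \Bigl[\bigl(u(x_i)-y_i\bigr)^2-\xi_i^2\Bigr].
\]

\begin{lemma}\label{lem:stat}
Assume \eqref{eq:labels}, and fix $v\in\cU$, $A\ge2$ and $1\le z\le N$. With
probability at least $1-3e^{-z}$,
\[
 \mathcal D(v)\le2\|v-\us\|^2+2\eb^2+Cz/N,
\]
and every $u_\theta\in\cU$ with $|\theta|_\infty\le A$ satisfies
\[
 \mathcal D(u_\theta)\ge\tfrac14\|u_\theta-\us\|^2-2\eb^2
 -C\,\frac{m^2\log(mNA)+z}{N}.
\]
\end{lemma}

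\begin{proof}
\emph{Step 1: one network.}
Fix $u\in\cU$ and let $w=u-\us$, so that $|w|\le2B$. Then $\mathcal D(u)$ is the
average of $N$ independent copies of $Z=w(x_1)^2-2w(x_1)\xi_1$. The bias bound
gives
\[
 \bigl|\E Z-\|w\|^2\bigr|\le2\eb\|w\|\le\tfrac12\|w\|^2+2\eb^2.
\]
Also $|Z|\le2|w(x_1)|(B+|\xi_1|)$. Conditioning on $x_1$ and using the tail bound,
we get $\E[Z^2e^{t|Z|}]\le C_1\|w\|^2$ for $0<t\le1/(8BK)$, where $C_1$ depends
only on $B$ and $K$. Fix such a $t$ with $tC_1\le\frac14$. From
$e^y\le1+y+y^2e^{|y|}$ we obtain
\[
 \E e^{\pm tZ}\le\exp\bigl(\pm t\,\E Z+\tfrac t4\|w\|^2\bigr).
\]
By Markov's inequality, for any $r>0$ each of the two bounds
\begin{equation}\label{eq:one}
 \tfrac14\|w\|^2-2\eb^2-\frac r{tN}\ \le\ \mathcal D(u)\ \le\
 2\|w\|^2+2\eb^2+\frac r{tN}
\end{equation}
fails with probability at most $e^{-r}$. The upper bound, with $u=v$ and $r=z$, is
the first assertion.

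\emph{Step 2: a grid.}
For $\theta\in[-A,A]^p$ and $x\in[0,1]^d$, the chain rule gives
$|\partial_{\theta_j}u_\theta(x)|\le mA^2$. Divide the parameter cube into
$n_0=\lceil2pmA^3N\rceil^p$ equal subcubes. Two networks with parameters in the
same subcube differ by at most $1/N$ uniformly, and
$\log n_0\le Cm^2\log(mNA)$. Independently of the data, choose one member of $\cU$
from each subcube that contains one. Outside an event of probability $e^{-z}$, all
the chosen networks satisfy the lower bound in \eqref{eq:one} with
$r=z+\log n_0$.

Markov's inequality and \eqref{eq:labels} also give
$\frac1N\sum_i|\xi_i|\le K(\log K+z/N)\le C$ outside an event of probability
$e^{-z}$. When this holds, replacing $u_\theta$ by the chosen network of its subcube
changes $\mathcal D(u_\theta)$ and $\|u_\theta-\us\|^2$ by at most $C/N$. The
second assertion follows.
\end{proof}

\subsection{Combining the Estimates}

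\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z=\log(3/\delta)$. The error is at most $2B$, so we may assume $z\le N$. Take
$v$ from Lemma~\ref{lem:approx}. The physics terms of $\Remp$ vanish at $\us$ and
are nonnegative at $u_{\theta_T}$. At $v$ they are at most
$C\|v-\us\|_{C^2(\overline\Omega)}^2\le Cm^{-4\gamma}$, wherever the collocation
points lie. Since $\ell^\star\le\Remp(v)$, Lemma~\ref{lem:opt} gives
\begin{align*}
 \lambda_{\FK}\mathcal D(u_{\theta_T})
 \le\Remp(u_{\theta_T})-\Remp(\us)
 &\le\Remp(v)-\Remp(\us)+E_0e^{-\eta\mu T}\\
 &\le\lambda_{\FK}\mathcal D(v)+Cm^{-4\gamma}+E_0e^{-\eta\mu T}.
\end{align*}
It also gives $|\theta_T|_\infty\le A+R$. Apply Lemma~\ref{lem:stat}, with $A+R$
in place of $A$, to the two ends of this chain. With probability at least
$1-\delta$,
\[
 \|u_{\theta_T}-\us\|^2\le C\Bigl(m^{-4\gamma}
 +\frac{m^2\log(mNA)+z}{N}+e^{-\eta\mu T}+\eb^2\Bigr).
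\]
Taking square roots proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
By Chebyshev's inequality, $|\theta_0|_\infty\le A:=C\sqrt{p/\delta}$ with
probability at least $1-\delta/2$. Apply Theorem~\ref{thm:main} with this $A$ and
with $\delta/2$. For either choice of width, the square root in \eqref{eq:main} is
at most $Cm\sqrt{\log(2N/\delta)/N}$.

In case (i), $m^{-2\gamma}\asymp mN^{-1/4}\asymp N^{-\beta}$. The remaining factor
$N^{-1/4}\sqrt{\log(2N/\delta)}$ is bounded in $N$, both for fixed $\delta$ and
for $\delta=N^{-10}$. The condition on $T$ gives $e^{-\eta\mu T/2}\le N^{-\beta}$.
In case (ii), $m^{-2\gamma}\asymp mN^{-1/2}\asymp N^{-2\beta}$.

For the last assertion, take $A=e^{\sqrt N}$. Then
$m^2\log(mNA)/N\le Cm^2N^{-1/2}\asymp N^{-2\beta}$ at the width of case (i).
\end{proof}

\end{document}
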